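# Evasive Drift Defeats Variance Reduction in Zeroth-Order Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $N$ heterogeneous agents can track stationary points of drifting nonconvex losses with two evaluations per agent and round, the setting of Kaya, Sahin and Hashemi. We show that the answer depends polynomially on whether the drift can react to past measurements. If it cannot, variance reduction improves the leading error term from the power $1/2$ of the drift rate to the power $2/3$, and this is optimal. If it can, the power $1/2$ is optimal over a polynomial range of heterogeneity, even with exact evaluations and unlimited communication. In a companion model, where one agent reports its gradient per round, we determine the minimax error in high dimension at every level of heterogeneity. With unrestricted heterogeneity it scales as $N^{1/2}$ for drift fixed in advance and as $N^{2/3}$ for reactive drift. Thus the exponent of SAGA, which is suboptimal for static problems, becomes optimal among all algorithms.

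## 1. Introduction

Teams of sensing agents often have to optimize a shared objective that changes while they measure it. Kaya, Sahin and Hashemi [1] model this as federated online optimization. Each of $N$ agents evaluates its own $L$-smooth loss at two points per round, and a server tries to keep the gradient of the average loss small.

Let $d$ be the dimension of the whole decision vector, $\omega$ the average change in function value per round, and $Z,Q$ the constants that bound the disagreement between agents. With exact evaluations, no compression and the best step size, the analysis in [1] bounds the mean squared gradient by
$$O\big(Z\sqrt{dL\omega}+QdL\omega\big).\tag{1}$$
This bound does not improve with $N$, and [1] suggests that a factor $\sqrt N$ might be gained. Static optimization suggests that more is possible, since the term in $Z$ can be reduced by repeating a measurement at consecutive iterates and using the difference.

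However, the targets in the motivating application of [1] evade their pursuers. A target that sees where it has been measured could move so that repeated measurements show no change. It is not clear that bounded drift permits this. A change confined near the agents can be detected by comparing nearby points, while a change spread over a large region alters function values substantially.

### 1.1 Contribution

We address the following question:

*How far can (1) be improved by any algorithm, and does the answer change when the drift reacts to the agents?*

We call the drift **scripted** if it is fixed in advance and **evasive** if it may depend on past queries. Besides the **two-point** model of [1], we treat a **polling** model, in which one agent reports its gradient per round. Put $\nu=dL\omega/N$ in the first model and $\nu=L\omega$ in the second, and let $\zeta=Z/\sqrt\nu$. For bounded $Q$, we prove that the minimax error has order $L\omega+\nu(1+\mathsf r)$, with $\mathsf r$ as follows.

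| Model | Scripted drift | Evasive drift |
|---|---|---|
| Two-point | $\min\{\zeta^{2/3},N^{1/2}\}$ | $\zeta$, provided $\zeta\le N^{2/5}$ |
| Polling, $d\gtrsim N^{5/3}$ | $\min\{\zeta^{2/3},N^{1/2}\}$ | $\min\{\zeta,N^{2/3}\}$ |

Our main result is the lower bound in the last column. In the stated range, the leading term of (1) can be divided by $\sqrt N$ and by no more. For two-point feedback with $\zeta>N^{2/5}$ we prove upper and lower bounds, but they do not match.

### 1.2 Related Work

**Online nonconvex optimization.** Variation budgets go back to [2], and gradient-based regret to [3]. Reference [4] gives two-point upper bounds under a variation budget. Reference [5] proves lower bounds for one agent with exact or stochastic gradients, where online gradient descent is optimal.

**Zeroth-order optimization.** Reference [6] establishes the cost of dimension for convex problems, and [7, 8] do so for static nonconvex problems. Reference [9] obtains linear speedup for static losses with compression and heterogeneous agents.

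**Variance reduction.** For a static sum of $N$ smooth functions, the complexity bound of SAGA scales as $N^{2/3}$ [10] and that of SPIDER as $N^{1/2}$ [11]. Reference [12], the closest lower bound to ours, proves that $N^{1/2}$ is optimal when each component is smooth. It spreads a weak signal over all components, and our scripted lower bound uses the same balance of signal and smoothness. The exponents $1/2$ and $2/3$ in the drift rate parallel the two stochastic rates in [13]. Our algorithm combines the STORM recursion [14] with a table of past readings [10, 15], as ZeroSARAH does for static sums [16].

### 1.3 Novelty w.r.t. Existing Works

Lower bounds for static or scripted losses cannot give our main result, because Theorem 1 beats it on all such losses. We know of no earlier separation between the two kinds of drift for this problem, nor of an $N^{2/3}$ lower bound valid for all algorithms.

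Hiding a random direction behind a flat region and a bounded radial map is a known technique [17, 18]. Adaptive inputs are also known to defeat sketches and samples [19, 20]. Our new step makes such an attack affordable under bounded drift. We plant a function that is uniformly close to linear but vanishes at every point the algorithm is likely to query. Replacing it by a linear function costs little drift, yet shifts the gradient throughout the region that the algorithm can observe.

Section 2 fixes the model. Section 3 states the algorithm and the two theorems with sketches of proofs. Section 4 compares the rates, Section 5 concludes, and the Appendix contains the full proofs.

## 2. Preliminaries and Background

In round $t=1,\dots,T$, agent $i$ has a loss $\ell_t^i:\mathbb R^d\to\mathbb R$, and $\bar\ell_t=\frac1N\sum_i\ell_t^i$. An algorithm chooses a position $x_t$, with $x_1=0$, and makes queries of one of two kinds.

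- **Two-point model.** Every agent $i$ evaluates $\ell_t^i$ at two arbitrary points. Set $\kappa=d/N$.
- **Polling model.** One chosen agent $i$ returns the value and gradient of $\ell_t^i$ at an arbitrary point. Set $\kappa=1$.

Positions and queries may depend on a random seed and on all earlier answers of all agents. Answers are exact. Our lower bounds therefore apply to every compression and error feedback scheme, and to the noisy class of [1] with any $\sigma\ge0$ and $M\ge1$.

A scripted adversary fixes all losses in advance. An evasive adversary chooses the losses of round $t$ using its own randomness and the positions and queries of rounds before $t$. Both must satisfy the following on every run.

**Assumption 1 (Smoothness).** Each $\nabla\ell_t^i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Heterogeneity).** For given $Z\in[0,\infty]$ and $Q\ge2$, and all $i,t,x$,
$$\|\nabla\ell_t^i(x)\|^2\le Z^2+Q\|\nabla\bar\ell_t(x)\|^2.$$

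**Assumption 3 (Drift Budget).** Let $\omega_t=\max_i\sup_x|\ell_{t+1}^i(x)-\ell_t^i(x)|$, $\Delta=\bar\ell_1(0)-\inf\bar\ell_1$ and $\Gamma^2=\frac1N\sum_i\|\nabla\ell_1^i(0)\|^2$. For a given $\omega>0$,
$$\Delta+\Gamma^2/L+\sum_{t<T}\omega_t\le\omega T.$$

These are the assumptions of [1], except that the budget also includes the start-up term $\Gamma^2/L$. This term lets us treat $Z=\infty$, and it only strengthens the lower bounds.

The error of an algorithm is $\frac1T\sum_t\mathbb E\|\nabla\bar\ell_t(x_t)\|^2$. Let $\mathcal E_{\rm s}\le\mathcal E_{\rm e}$ be its minimax values against scripted and evasive adversaries, with all parameters known. Throughout,
$$\nu=\kappa L\omega,\qquad \zeta=Z/\sqrt\nu,$$
and $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

For an array $\mathbf v=(v^1,\dots,v^N)$ of vectors in $\mathbb R^d$, let $\bar v$ be its mean and $|\mathbf v|^2=\frac1N\sum_i\|v^i\|^2$. A *pattern* is a random set $I\subseteq[N]\times[d]$. In the two-point model it contains one independent uniform coordinate of each agent. In the polling model it contains all coordinates of one uniform agent. Each entry belongs to $I$ with probability $1/(\kappa N)$, and $\mathcal S_I(\mathbf v)=\kappa\sum_{(i,j)\in I}v^i_je_j$ satisfies
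$$\mathbb E\,\mathcal S_I(\mathbf v)=\bar v,\qquad \mathbb E\|\mathcal S_I(\mathbf v)-\bar v\|^2\le\kappa|\mathbf v|^2.\tag{2}$$
To *read* a pattern at $w$ is to obtain the corresponding partial derivatives, which takes one round. In the two-point model we use the forward differences $(\ell_t^i(w+\mu e_j)-\ell_t^i(w))/\mu$ in their place.

## 3. Proposed Method and Lower Bounds

### 3.1 FED-VR-ZO

Recursive variance reduction reads the same pattern at two consecutive iterates. Past losses cannot be queried, so our algorithm reads each pattern once a block early and sets the result aside. It also randomizes the order of the readings, which keeps drift inside a block from accumulating as bias.

**Algorithm 1 (FED-VR-ZO).**

**Input:** $\tau\in\mathbb N$, $\alpha\in(0,1]$, $\eta,\mu>0$, and whether the table $\mathbf h$ is on or off.

Set $w_1=g_0=0$, $\mathbf h=0$ and $\mathbf v_{1,r}=0$. Draw independent patterns $I_{k,r},J_{k,r}$. For blocks $k=1,2,\dots$:

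1. Set $\mathbf h_k=\mathbf h$. Play $w_k$ for the next $3\tau$ rounds, and take all readings at $w_k$.
2. For $r=1,\dots,\tau$, use three rounds as follows.
   - If $\alpha<1$, read $I_{k,r}$ and $I_{k+1,r}$ in the first two rounds, obtaining $\mathbf u_{k,r}$ and $\mathbf v_{k+1,r}$. A fair coin decides the order. In the two-point model each agent has its own coin.
   - If $\alpha=1$, read only $I_{k,r}$, in the first round, obtaining $\mathbf u_{k,r}$.
   - If the table is on, read $J_{k,r}$ in the third round and overwrite those entries of $\mathbf h$.
3. Set $w_{k+1}=w_k-\eta g_k$, where
$$g_k=(1-\alpha)g_{k-1}+\alpha\bar h_k+\frac1\tau\sum_r\mathcal S_{I_{k,r}}\big(\mathbf u_{k,r}-(1-\alpha)\mathbf v_{k,r}-\alpha\mathbf h_k\big).$$

In the two-point model each message has a single nonzero coordinate, so top-$k$ compression leaves it unchanged.

For a small absolute constant $c$ and a large one $C$, take $\eta=c/L$, $\mu=\sqrt{\omega/(dL)}$, $\tau=\lceil\kappa\beta_0\rceil$ and $\beta=\tau/\kappa$. In the relevant row below, use the option with the smaller $\beta_0$.

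| Drift | $\alpha$ | $\beta_0$, table off | $\beta_0$, table on |
|---|---|---|---|
| Scripted | $1/\beta$ | $C\sqrt Q+\zeta^{2/3}$ | $N^{1/2}$ |
| Evasive | $1$ | $CQ+\zeta$ | $N^{2/3}$ |

**Theorem 1.** *Under Assumptions 1–3, in both models, Algorithm 1 attains*
$$\mathcal E_{\rm s}\lesssim L\omega+\nu\min\{\sqrt Q+\zeta^{2/3},N^{1/2}\},\qquad \mathcal E_{\rm e}\lesssim L\omega+\nu\min\{Q+\zeta,N^{2/3}\}.$$

*Sketch of proof.* Smoothness converts drift in value into drift in gradient. For scripted losses, the estimation error splits into discounted martingale sums driven by the patterns and by the coins. For $\alpha=1$ every pattern is fresh, so the martingale property survives evasion. A descent inequality absorbs the error caused by the movement of the iterates.

### 3.2 Lower Bounds

**Theorem 2.** *Let $T\ge\kappa N$. In the polling model, also let $d\ge C_0N^{5/3}$ for a sufficiently large absolute constant $C_0$. Then*
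$$\mathcal E_{\rm s}\gtrsim L\omega+\nu\big(1+\min\{\zeta^{2/3},N^{1/2}\}\big)\quad\text{in both models},$$
$$\mathcal E_{\rm e}\gtrsim L\omega+\nu\big(1+\min\{\zeta,(\zeta N)^{2/7},N^{1/2}\}\big)\quad\text{in the two-point model},$$
$$\mathcal E_{\rm e}\gtrsim \nu\big(1+\min\{\zeta,N^{2/3}\}\big)\quad\text{in the polling model}.$$

*Sketch of proof.* A well confines all nearly stationary points to a site that the algorithm has not visited. There each agent has a private random slope of size about $R$, so estimating a common unit slope takes about $\kappa R^2$ rounds. Moving the well costs one unit of drift, and so would adding a new unit slope directly.

Instead, the adversary wakes a dormant ridge, at cost about $1/K$. It removes from each agent's new slope the part that the agent has already measured. Repeated measurements then reveal nothing, and one unit of drift buys $K$ estimation problems. With two-point feedback the removed part is small. With polling it is the whole slope, so the adversary plants one ridge for every possible set of polled agents.

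## 4. Comparison of the Rates

Let $Q=2$, and assume the conditions of Theorem 2.

### 4.1 Two-Point Feedback

Take $d\ge N$, so that $L\omega\le\nu$. For $1\le\zeta\le N^{2/5}$,
$$\mathcal E_{\rm e}\asymp Z\sqrt{\frac{dL\omega}{N}},\qquad \mathcal E_{\rm s}\asymp\Big(\frac{ZdL\omega}{N}\Big)^{2/3}.$$
The ratio reaches $N^{2/15}$ at $\zeta=N^{2/5}$. For $N^{2/5}\le\zeta\le N^{3/4}$ it is still at least of order $(N^{3/4}/\zeta)^{8/21}$. With $Z=\infty$ we get $\mathcal E_{\rm s}\asymp dL\omega/\sqrt N$, so even scripted drift rules out an error proportional to $1/N$.

### 4.2 Polling

With $Z=\infty$,
$$\mathcal E_{\rm s}\asymp N^{1/2}L\omega,\qquad \mathcal E_{\rm e}\asymp N^{2/3}L\omega.$$
The second rate is attained with $\alpha=1$ and the table on, which is a form of minibatch SAGA.

## 5. Conclusion

For bounded $Q$, we determined the optimal tracking error under scripted drift and showed that evasive drift is polynomially harder with the same budget. Over a polynomial range of heterogeneity, no algorithm improves on averaging fresh two-point estimates against evasive drift.

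The two-point evasive rate for $\zeta>N^{2/5}$ remains open, as does the optimal dependence on large $Q$. Our upper bounds assume exact evaluations, and we have not studied how oracle noise interacts with evasion.

## 6. Appendix. Proofs

### 6.1 Lemmas

**Lemma 1.** *If $f,g$ are $L$-smooth and $\sup|f-g|\le\Omega$, then $\|\nabla f(x)-\nabla g(x)\|^2\le8L\Omega$ for all $x$.*

*Proof.* The function $\varphi=f-g$ is $2L$-smooth, so a gradient step of size $1/(2L)$ lowers it by at least $\|\nabla\varphi(x)\|^2/(4L)$. It cannot fall by more than $2\Omega$. ∎

**Lemma 2 (Gaussian concentration; see [21]).** *Let $\theta$ and the $k$ columns of a matrix $G$ be independent $\mathcal N(0,I_n/n)$ vectors. Let $P$ be a fixed orthogonal projection of rank at most $k$, and let $u>0$. Each of the events*
$$\|G\|_{\rm op}>1+\sqrt{k/n}+u,\qquad \|P\theta\|>\sqrt{k/n}+u$$
*has probability at most $e^{-nu^2/2}$. For fixed $z$ with $\|z\|\le2$, we have $\mathbb P(|\langle\theta,z\rangle|>u)\le2e^{-nu^2/8}$.*

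**Lemma 3.** *Let $\varrho\ge0$. Suppose $\theta\sim\mathcal N(0,I_n/n)$ is observed through at most $n(1+\varrho^2)/2$ measurements $\langle\theta,u\rangle+\xi$. Each unit vector $u$ is chosen from earlier results, and each $\xi\sim\mathcal N(0,\varrho^2/n)$ is independent of $\theta$ and the past. Then every estimator $\hat\theta$ satisfies $\mathbb P(\|\theta-\hat\theta\|\le1/2)\le32/n$.*

*Proof.* The posterior is Gaussian with covariance $\Sigma\preceq I_n/n$. A measurement lowers its trace by
$$\frac{u^\top\Sigma^2u}{u^\top\Sigma u+\varrho^2/n}\le\frac1{n(1+\varrho^2)},$$
or by zero if the denominator vanishes. Hence the final trace is at least $1/2$.

Given the observations, let $v$ be the mean of $\theta-\hat\theta$. Then $\|\theta-\hat\theta\|^2$ has mean $M=\operatorname{tr}\Sigma+\|v\|^2\ge1/2$ and variance $2\operatorname{tr}\Sigma^2+4v^\top\Sigma v\le4M/n$. By Chebyshev's inequality, it is at most $M/2$ with probability at most $16/(nM)\le32/n$. ∎

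### 6.2 Proof of Theorem 1

Let $V=\omega T$. Since $\tau L\omega\le L\omega+\nu\beta_0$, it suffices to bound the error by $O(\tau L\omega+\nu\beta_0)$. If $T<3\tau$, the algorithm stays at $0$, and Lemma 1 bounds its error by $2\Gamma^2+16LV\lesssim\tau L\omega$.

Otherwise, freeze the losses after round $T$ and run $B=\lceil T/(3\tau)\rceil$ blocks, so that $\tau B\le T$. Sums over $k$ run from $1$ to $B$. Let $t_k$ be the first round of block $k$, and define
$$\Omega_k=\sum_{t_k\le t<t_{k+1}}\omega_t,\qquad \mathbf G_k=\big(\nabla\ell^i_{t_k}(w_k)\big)_i,\qquad \mathbf G_0=0.$$
Let $\mathbf D_t$ be the array of all entries that could be read in round $t$. A forward difference is within $L\mu/2$ of the partial derivative. For $t$ in block $k$, Lemma 1 therefore gives
$$|\mathbf D_t-\mathbf G_k|^2\le\delta_k:=16L\Omega_k+L\omega,\qquad |\mathbf G_{k+1}-\mathbf G_k|^2\le16L\Omega_k+2L^2\eta^2\|g_k\|^2.$$
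As $|\mathbf G_1|^2=\Gamma^2\le LV$, it follows that
$$\sum_k\mathbb E\delta_k+\sum_k\mathbb E|\mathbf G_k-\mathbf G_{k-1}|^2\lesssim\Xi:=LV+L^2\eta^2\sum_k\mathbb E\|g_k\|^2.\tag{3}$$
All these quantities are finite, by induction on $k$.

For $\eta\le1/(2L)$, smoothness gives
$$\bar\ell_{t_{k+1}}(w_{k+1})\le\bar\ell_{t_k}(w_k)-\frac\eta2\|\bar G_k\|^2-\frac\eta4\|g_k\|^2+\frac\eta2\|g_k-\bar G_k\|^2+\Omega_k.$$
Summing and using $\inf\bar\ell_T\ge\inf\bar\ell_1-\sum_t\omega_t$, we obtain
$$\sum_k\mathbb E\|\bar G_k\|^2+\frac12\sum_k\mathbb E\|g_k\|^2\le\frac{4V}\eta+\underbrace{\sum_k\mathbb E\|g_k-\bar G_k\|^2}_{\text{Term I}}.\tag{4}$$
We claim that
$$\text{Term I}\lesssim\Xi+\frac\alpha\beta\underbrace{\sum_k\mathbb E|\mathbf G_k-\mathbf h_k|^2}_{\text{Term II}}.\tag{5}$$

**Term I when $\alpha=1$, for either adversary.** Let $t(r)$ be the round in which $I_{k,r}$ is read. This pattern is independent of the past and of $\mathbf D_{t(r)}$. Thus $g_k-\frac1\tau\sum_r\bar D_{t(r)}$ is an average of $\tau$ martingale differences. By (2), its second moment is at most
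$$\frac1{\beta\tau}\sum_r\mathbb E|\mathbf D_{t(r)}-\mathbf h_k|^2\le\frac2\beta\big(\mathbb E\delta_k+\mathbb E|\mathbf G_k-\mathbf h_k|^2\big).$$
Also $\|\bar D_{t(r)}-\bar G_k\|^2\le\delta_k$. Since $\beta\ge1$, (3) gives (5).

**Term I when $\alpha=1/\beta<1$, for scripted losses.** Let $t,t+1$ be the first two rounds of triple $r$ in block $k$. Put $\mathbf M^\pm_{k,r}=(\mathbf D_t\pm\mathbf D_{t+1})/2$ and $\mathbf M^\pm_{0,r}=0$. Regard the coins as signs $\varsigma_{k,r}$ acting agent by agent. On the entries that are read,
$$\mathbf u_{k,r}=\mathbf M^+_{k,r}+\varsigma_{k,r}\mathbf M^-_{k,r},\qquad \mathbf v_{k+1,r}=\mathbf M^+_{k,r}-\varsigma_{k,r}\mathbf M^-_{k,r}.$$
Set $\mathbf A_{k,r}=(1-\alpha)(\mathbf M^+_{k,r}-\mathbf M^+_{k-1,r})+\alpha(\mathbf M^+_{k,r}-\mathbf h_k)$. The error $\varepsilon_k=g_k-\frac1\tau\sum_r\bar M^+_{k,r}$ satisfies
$$\varepsilon_k=(1-\alpha)\varepsilon_{k-1}+X_k+Y_k+(1-\alpha)Y'_{k-1},\qquad\varepsilon_0=Y'_0=0,$$
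where
$$X_k=\frac1\tau\sum_r\big(\mathcal S_{I_{k,r}}(\mathbf A_{k,r})-\bar A_{k,r}\big),\qquad Y_k=\frac1\tau\sum_r\mathcal S_{I_{k,r}}(\varsigma_{k,r}\mathbf M^-_{k,r}),$$
and $Y'_k$ is $Y_k$ with $I_{k+1,r}$ in place of $I_{k,r}$.

Because the losses are scripted, $w_k$, $\mathbf h_k$, $\mathbf M^\pm_{k,r}$ and $\mathbf A_{k,r}$ depend only on patterns and coins with first index below $k$. Hence $(X_k)$ is a martingale difference sequence when we condition on all coins and all $J$'s, and reveal the $I$'s in order. Likewise, $(Y_k)$ and $(Y'_k)$ are martingale difference sequences when we condition on all patterns and reveal the coins in order.

By (2), $\mathbb E\|X_k\|^2\le\frac1{\beta\tau}\sum_r\mathbb E|\mathbf A_{k,r}|^2$. In $Y_k$ and $Y'_k$, the signs cancel cross terms between different triples and between different agents. This gives $\mathbb E\|Y_k\|^2,\mathbb E\|Y'_k\|^2\le\mathbb E\delta_k/\beta$.

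Unroll the recursion, treat the three sums separately, and use $\sum_{j\ge0}(1-\alpha)^{2j}\le1/\alpha$. With (3), this yields
$$\sum_k\mathbb E\|\varepsilon_k\|^2\le\frac3\alpha\sum_k\mathbb E\big(\|X_k\|^2+\|Y_k\|^2+\|Y'_k\|^2\big)\lesssim\frac{\Xi+\alpha^2\,\text{Term II}}{\alpha\beta}.$$
Since $\alpha\beta=1$ and $\|g_k-\bar G_k\|^2\le2\|\varepsilon_k\|^2+2\delta_k$, (5) follows.

**Term II with the table on.** Let $H_k=\mathbb E|\mathbf G_k-\mathbf h_k|^2$ and
$$q=1-\big(1-1/(\kappa N)\big)^\tau\ge\tfrac12\min\{1,\beta/N\}.$$
Each overwrite uses a fresh pattern, so $\mathbb E|\mathbf h_{k+1}-\mathbf G_k|^2\le(1-q)H_k+q\,\mathbb E\delta_k$ for either adversary. Young's inequality gives
$$H_{k+1}\le(1-q/2)H_k+2\,\mathbb E\delta_k+(3/q)\,\mathbb E|\mathbf G_{k+1}-\mathbf G_k|^2.$$
Summing and using (3), we get $\text{Term II}\lesssim(1+N^2/\beta^2)\,\Xi$. Both tunings satisfy $\alpha N^2/\beta^3\le1$, so $\text{Term I}\lesssim\Xi$. For small $c$, the part of $\Xi$ involving $g_k$ is absorbed in (4). Thus $\sum_k\mathbb E\|\bar G_k\|^2\lesssim LV$.

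**Term II with the table off.** Assumption 2 gives $\text{Term II}\le BZ^2+Q\sum_k\mathbb E\|\bar G_k\|^2$. Both tunings satisfy $\alpha Q/\beta\le1/C$ and $\alpha Z^2/\beta\le\nu\beta_0$. For small $c$ and large $C$, (4) and (5) give $\sum_k\mathbb E\|\bar G_k\|^2\lesssim LV+B\nu\beta_0$.

In either case, Lemma 1 bounds the error by
$$\frac{3\tau}T\sum_k\mathbb E\big(2\|\bar G_k\|^2+16L\Omega_k\big)\lesssim\tau L\omega+\nu\beta_0.\qquad∎$$

### 6.3 Proof of Theorem 2

We prove the following statement under the hypotheses of the theorem.

**Claim.** *Let $1\le K\le R$, with $K$ an integer and $KR^3\le\max\{1,\zeta^2\}$. Suppose $K^3R^2\le N$ in the two-point model, or $KR^2\le N$ in the polling model. Then $\mathcal E_{\rm e}\gtrsim L\omega+\nu KR$. If $K=1$, the same bound holds for $\mathcal E_{\rm s}$.*

For $\zeta<1$, the theorem follows from $K=R=1$. For $\zeta\ge1$, it follows from these choices:

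- Scripted drift: $K=1$ and $R=\min\{\zeta^{2/3},N^{1/2}\}$. This also covers two-point evasive drift with $\zeta\ge N^{3/4}$.
- Two-point, $\zeta\le N^{2/5}$: $R=\sqrt\zeta$ and $K=\lfloor R\rfloor$.
- Two-point, $N^{2/5}\le\zeta\le N^{3/4}$: $R=(\zeta^6/N)^{1/7}$ and $K=\lfloor(N^3/\zeta^4)^{1/7}\rfloor$.
- Polling: $R=\min\{\sqrt\zeta,N^{1/3}\}$ and $K=\lfloor R\rfloor$.

Our adversaries are randomized. When one ignores the algorithm, averaging yields a fixed sequence of losses with at least the same error.

**Step 1: the term $L\omega$, and the parameters.** Give every agent the loss $\frac L4\|x\|^2+\frac{\varsigma_t\omega}2\sin u$, where $u=\sqrt{L/\omega}\,\langle x,e_1\rangle$ and the $\varsigma_t$ are independent fair signs. Assumptions 1–3 hold, since $\Delta\le\omega/2$, $\Gamma^2=L\omega/4$ and $\omega_t\le\omega$. As $x_t$ is independent of $\varsigma_t$, the expected squared gradient is at least $\frac{L\omega}4\mathbb E(u^2+\cos^2u)\ge L\omega/4$.

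This proves the Claim if $\kappa KR<C_0$, so assume $\kappa KR\ge C_0$. In the two-point model this gives $d\ge C_0N/(KR)\ge C_0K^2R$. In the polling model, $K^3\le N$ and $d\ge C_0N^{5/3}$. In both,
$$d\ge C_0,\qquad K^3\le d,\qquad R\le d,\qquad N\le d^2.\tag{6}$$
Set
$$n=\lfloor d/2\rfloor,\quad \varrho=\frac{R-1}{100},\quad\gamma=\frac1{100K},\quad m=\lfloor10^{-6}\kappa R^2\rfloor,\quad W=Km.$$
For large $C_0$ we have $m\ge1$ and $W\asymp\kappa KR^2$. Moreover,
$$W\le10^{-6}d/K^2\ \text{(two-point)},\qquad W\le10^{-6}N\ \text{(polling)}.\tag{7}$$
In particular, $W\le T$.

**Step 2: sites and ridges.** Write $x=(s,y)\in\mathbb R^{d-n}\times\mathbb R^n$. In the ball of radius $4$ of $\mathbb R^{d-n}$, take a maximal $2$-separated set containing $0$. Call its nonzero points *sites*. A volume comparison shows that there are at least $2^n-1$ sites.

Fix three smooth functions whose derivative bounds do not depend on the dimension.

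- The radial bump $\chi$ takes values in $[0,1]$, equals $1$ for $\|s\|\le1/2$, and is supported in $\|s\|<1$.
- The map $\pi(y)=\phi(\|y\|)y/\|y\|$ has $0\le\phi'\le1$, $\phi(u)=u$ on $[0,1]$, and $\phi$ constant on $[2,\infty)$. It is $1$-Lipschitz, has bounded second derivative, and satisfies $\|\pi(y)\|\le\min\{2,\|y\|\}$.
- The odd function $\psi$ vanishes on $[-\gamma,\gamma]$ and has $0\le\psi'\le1$, $\psi'=1$ outside $[-2\gamma,2\gamma]$, and $|\psi''|\lesssim1/\gamma$. Thus $|\psi(u)-u|\le2\gamma$.

At each site, independently draw slopes $a^i\sim\mathcal N(0,\varrho^2I_n/n)$ for $i\in[N]$, and the following *directions*, each with law $\mathcal N(0,I_n/n)$.

- Two-point model: $\theta_1,\dots,\theta_K$, each held by every agent.
- Polling model: $\theta_{j,S}$ for $j\in[K]$ and $S\subseteq[N]$, held by the agents outside $S$.

Agent $i$ has the local function
$$\Phi^i(z)=\langle b^i,z\rangle+\sum_{\theta\text{ dormant and held by }i}\psi(\langle\theta,z\rangle),\qquad\|z\|\le2.$$
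Initially $b^i=a^i$ and all directions are dormant. We call the summands *ridges*.

Call the draw *regular* if $\max_i\|a^i\|\le2\varrho$, $\|\bar a\|\le0.02$, and every matrix formed from at most $k_0=16/\gamma^2+1$ distinct directions has operator norm at most $2$. At an irregular site, set all $\Phi^i=0$.

A draw is regular except with probability $e^{-\Omega(d)}$. For the slopes, this follows from Lemma 2, (6) and $R\le\sqrt N$. In the two-point model it remains to check one matrix with $K\le n/4$ columns. In the polling model, $k_0\le n/4$ and there are $e^{O(K^2N)}$ matrices, each failing with probability at most $e^{-n/8}$. The union bound suffices because $K^2N\le N^{5/3}\le d/C_0$.

**Step 3: the adversary.** With an *active* site $p_\star$, the unscaled losses are
$$F^i(s,y)=A\sqrt{1+\|s-p_\star\|^2}+\frac\Lambda2\|y\|^2-\sum_p\chi(s-p)\,\Phi_p^i(\pi(y)),\tag{8}$$
where $A$ and $\Lambda$ are chosen in Step 4. The bumps have disjoint supports.

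Divide time into *phases* of $W$ rounds, each consisting of $K$ *epochs* of $m$ rounds. At the start of each phase, choose $p_\star$ uniformly and independently. After every $\lceil R\rceil$ phases, redraw all sites.

At the start of epoch $j$, define projections from the queries made so far in the current phase.

- Two-point model: $P_j^i$ projects onto the span of the vectors $\pi(y)$ from agent $i$'s queries. Its rank is at most $2W$.
- Polling model: let $S_j$ be the set of polled agents. Put $P_j^i=I_n$ for $i\in S_j$ and $P_j^i=0$ otherwise, and write $\theta_j=\theta_{j,S_j}$.

The adversary then *wakes* $\theta_j$ at $p_\star$. It deletes the ridge of $\theta_j$ and sets
$$b^i\leftarrow b^i+(I_n-P_j^i)\theta_j\qquad\text{for all }i.\tag{9}$$
It wakes nothing if the site is irregular or was active earlier since the last redraw. In the two-point model, if some $\|P_j^i\theta_j\|>\gamma$, it cancels this and all later wakings of the phase.

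For $K=1$ all projections vanish, so the adversary is scripted.

**Step 4: properties that hold on every run.** At a regular site, fewer than $k_0$ directions satisfy $|\langle\theta,z\rangle|\ge\gamma$ at any $z$ with $\|z\|\le2$. Otherwise $k_0$ of them would give $k_0\gamma^2\le4\|z\|^2\le16$. Hence each agent's sum of ridges has Hessian norm at most $4\sup|\psi''|\le C_1K$, for an absolute constant $C_1$. The sum and its gradient vanish at $0$.

Next, $\|b^i\|\le2\varrho+2K\le3R$. After $j$ wakings,
$$\bar b=\bar a+\sum_{l\le j}\theta_l-\sum_{l\le j}\bar P_l\theta_l,\qquad \bar P_l=\frac1N\sum_iP_l^i.\tag{10}$$
In the two-point model the last sum has norm at most $K\gamma=0.01$. In the polling model $\bar P_l=(|S_l|/N)I_n$. Regularity gives $\|\bar b\|\le3\sqrt K$ in both. At every site, therefore,
$$\|\nabla\bar\Phi(z)\|\le3\sqrt K+C_1K\|z\|,\qquad|\bar\Phi(z)|\le3\sqrt K\|z\|+\tfrac12C_1K\|z\|^2.\tag{11}$$

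Take $\Lambda=(C_1+4)K$, and suppose $\|\nabla\bar F(s,y)\|\le1$. The $y$-component and (11) give $4K\|y\|\le1+3\sqrt K$, so $\|y\|\le K^{-1/2}$. Then $|\bar\Phi_p(y)|\le3+C_1$ at every site, and the bumps contribute $O(1)$ to the $s$-component. For a large absolute constant $A$, this forces $\|s-p_\star\|\le1/2$. Thus
$$\|\nabla\bar F(s,y)\|\le1\quad\Longrightarrow\quad\pi(y)=y\ \text{ and }\ \nabla_y\bar F(s,y)=\Lambda y-\nabla\bar\Phi_{p_\star}(y).\tag{12}$$

Each $\Phi^i$ and its first two derivatives are $O(R)$. So, for an absolute constant $C_2$, each $F^i$ is $C_2R$-smooth and $\|\nabla F^i-\nabla\bar F\|\le C_2R$.

The changes of $F^i$ in supremum norm are bounded as follows.

- Moving $p_\star$ costs at most $8A$.
- A redraw costs $O(R)$, and happens once per $\lceil R\rceil$ phases.
- A two-point waking costs at most $2\gamma+2\|P_j^i\theta_j\|\le4\gamma$.
- A polling waking costs at most $2\gamma$ for $i\notin S_j$. It costs nothing for $i\in S_j$, since these agents do not hold the ridge and their slopes do not change.

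As $K\gamma=0.01$ and $T\ge W$, the total drift is $O(T/W)$. By (11), $\bar F\ge A+2K\|y\|^2-3\sqrt K\|y\|\ge A-9/8$, so the initial gap is $O(1)$. The origin lies in no bump, so $\|\nabla F^i(0)\|\le A$.

Now set
$$\ell_t^i(x)=\lambda\rho\,F_t^i(x/\rho),\qquad\rho=C_2R\lambda/L,\qquad\lambda^2=c_2\nu KR,$$
with $c_2$ a small absolute constant. Assumption 1 holds by the choice of $\rho$. The left side of Assumption 3 is $O(R\lambda^2T/(LW))=O(c_2\omega T)$, so that assumption holds too.

If $R>1$, then $KR^3\le\zeta^2$, and
$$\|\nabla\ell_t^i\|^2\le2C_2^2R^2\lambda^2+2\|\nabla\bar\ell_t\|^2\le Z^2+2\|\nabla\bar\ell_t\|^2.$$
If $R=1$, then $K=1$, and $\kappa KR\ge C_0$ places us in the two-point model. All agents then have the same loss. Assumption 2 holds in both cases.

It remains to show that, in every round, $\|\nabla\bar F_t\|>1/4$ at the played point with probability at least $1/2$. We work in the unscaled coordinates of (8).

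**Step 5: dormant ridges are not seen.** Fix a phase. Call $p_\star$ *fresh* if, between the last redraw and this phase, it was never active and no query had $\|s-p_\star\|<1$. Each query is this close to at most one site. Hence $p_\star$ fails to be fresh with probability at most $\lceil R\rceil(2NW+1)/(2^n-1)=e^{-\Omega(d)}$.

Condition on the algorithm's seed, the active sites, and all draws except the current draw at $p_\star$. These data determine whether $p_\star$ is fresh and, if it is, all earlier queries and answers. Indeed, a draw affects no answer until a query enters its bump. For a fresh site, the draw therefore retains its Gaussian law.

Define an *ideal run* of the phase in which the local functions at $p_\star$ are just $\langle b^i,z\rangle$. In this run, regularity is ignored and (9) is always applied. Consider three bad events for the ideal run:

1. The draw is irregular.
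2. Some played or queried point has $|\langle\theta,\pi(y)\rangle|>\gamma$ for a direction $\theta$ that is still dormant.
3. In the two-point model, some $\|P_j^i\theta_j\|>\gamma$.

The ideal run does not depend on a direction before it is woken. By Lemma 2, event 2 has probability at most $2(2N+1)We^{-n\gamma^2/8}$ times the number of directions. In the two-point model, $P_j^i$ is independent of $\theta_j$, and (7) gives $\sqrt{2W/n}\le\gamma/2$. So event 3 has probability at most $NKe^{-n\gamma^2/8}$.

In the two-point model, $n\gamma^2\gtrsim d^{1/3}$ and the prefactors are polynomial in $d$, by (6) and (7). In the polling model, $n\gamma^2\gtrsim C_0N$ and the prefactor is $e^{O(N)}$. For large $C_0$, with probability at least $3/4$, the site is fresh and no bad event occurs.

On this event the real and ideal runs coincide. This follows by induction on the rounds, because no waking is cancelled and $\psi,\psi'$ vanish on $[-\gamma,\gamma]$.

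**Step 6: each new direction must be estimated from scratch.** The answers in the ideal run are determined by linear measurements of the $b^i$. A function evaluation requires the one number $\langle b^i,\pi(y)\rangle$. For a poll, we reveal all $n$ coordinates of $b^i$.

Orthonormalize each agent's measurement vectors in order of use. By (9), the component of $b^i$ along a vector already used never changes again during the phase. Only new orthogonal vectors give information. A new unit vector $u$ in epoch $j$ is orthogonal to the ranges of $P_1^i,\dots,P_j^i$, so it returns
$$\langle b^i,u\rangle=\langle\theta_j,u\rangle+\langle a^i,u\rangle+\sum_{l<j}\langle\theta_l,u\rangle.\tag{13}$$
Given all directions and all earlier measurements, the unmeasured components of the $a^i$ remain independent isotropic Gaussians on their subspaces. This follows by induction, since each $u$ is determined by the past and orthogonal Gaussian components are independent. Hence $\langle a^i,u\rangle\sim\mathcal N(0,\varrho^2/n)$ is independent of the directions and of the past.

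Fix a round $t$ in epoch $j$. Condition further on $\theta_1,\dots,\theta_{j-1}$ and on all measurements before this epoch. Then $\theta_j\sim\mathcal N(0,I_n/n)$. In the polling model this holds because $S_j$ is now fixed and no direction with first index $j$ has been used.

The epoch contains at most $6\cdot10^{-6}nR^2$ measurements. This is less than $n(1+\varrho^2)/2$, since $R^2=(1+100\varrho)^2\le10001(1+\varrho^2)$. By (13), Lemma 3 applies to $\theta_j$.

Let $(s_t,y_t)$ be the point played in the ideal run. Define the estimator
$$\hat\theta=\Lambda y_t-\sum_{l<j}\theta_l\ \ \text{(two-point)},\qquad\hat\theta=\Lambda y_t-\sum_{l<j}\Big(1-\frac{|S_l|}N\Big)\theta_l\ \ \text{(polling)}.$$
Suppose the event of Step 5 holds and $\|\nabla\bar F_t(s_t,y_t)\|\le1/4$. No ridge contributes at this point, so (12) gives $\|\Lambda y_t-\bar b\|\le1/4$. In the polling model, $\|\bar P_j\theta_j\|\le2W/N\le0.01$. In both models, (10) now gives
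$$\|\hat\theta-\theta_j\|\le\tfrac14+0.02+0.01<\tfrac12.$$
By Step 5 and Lemma 3, the real run has $\|\nabla\bar F_t\|\le1/4$ at the played point with probability at most $1/4+32/n\le1/2$. Hence, in every round,
$$\mathbb E\|\nabla\bar\ell_t(x_t)\|^2\ge\lambda^2/32\gtrsim\nu KR.$$
Together with Step 1, this proves the Claim and the theorem. ∎
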